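# Undecidability of Saddle Point Behavior in Convex Lagrange Problems Beyond the Discount Bound ρ² = 4αβ

Claude

*Autonomous unpublished manuscript*

A convex integral with discount rate $\rho$ is minimized over an infinite horizon, the Hamiltonian being $\alpha$-concave in the state and $\beta$-convex in the price. Rockafellar proved that optimal arcs tend to a saddle point when $\rho^2<4\alpha\beta$. It is shown that no algorithm decides this behavior once $\rho^2>4\alpha\beta$. For $C^2$ semialgebraic Hamiltonians, the sets of rates at which convergence fails are characterized, among sets bounded away from $2\sqrt{\alpha\beta}$. They are exactly the effective $F_\sigma$ sets for global convergence, and exactly the effective $F_{\sigma\delta}$ sets for local convergence. At each rational rate beyond the bound, undecidability persists for quadratic problems with linear inequality constraints, and for polynomial Hamiltonians having the stated curvature near the stationary point.

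## 1. Introduction

Fix positive rational numbers $\alpha,\beta$, and let $H$ be a $C^2$ function on $R^n\times R^n$ with

$$H_{kk}\le-\alpha I,\qquad H_{qq}\ge\beta I.\tag{1.1}$$

Then $L(k,v)=\sup_q\{q\cdot v-H(k,q)\}$ is finite and convex. For a discount rate $\rho>0$, put

$$V(a)=\inf\Big\{\int_0^\infty L(k,\dot k)e^{-\rho t}\,dt\ \Big|\ k(0)=a\Big\}.\tag{1.2}$$

Exactly one absolutely continuous arc attains the infimum. Together with a price arc $q$, it satisfies

$$\dot k=H_q(k,q),\qquad \dot q=\rho q-H_k(k,q).\tag{1.3}$$

A stationary point $(\bar k,\bar q)$ of (1.3) has *saddle point behavior* if, for each of its neighborhoods, every $a$ near enough to $\bar k$ is the initial state of a solution that stays in the neighborhood and tends to $(\bar k,\bar q)$. The problem has the *turnpike property* if, in addition, every optimal arc tends to $\bar k$.

Rockafellar [1, Theorems 1 and 4] proved both properties at a stationary point when

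$$\rho^2<4\alpha\beta.\tag{1.4}$$

Other sufficient conditions were given by Cass and Shell [2], Brock and Scheinkman [3], Magill [4] and Sorger [5], and more recently in terms of dissipativity (see [6]). Some condition is needed, since optimal arcs can cycle [7]. For one state variable in discrete time, Mitra [8] found a necessary and sufficient one. One would like to know, for any given Hamiltonian, exactly which discount rates yield convergence. We determine what the answer to this question can be, and show that it cannot be computed.

The data must be finite for this purpose. A set is called *semialgebraic* here if it is a finite Boolean combination of polynomial inequalities with rational coefficients, and a function is semialgebraic if its graph is. Let $\mathcal H(\alpha,\beta)$ be the class of semialgebraic $C^2$ Hamiltonians satisfying (1.1) everywhere. Write

$$E_{\rm glob}(H)=\{\rho>0\mid\text{the turnpike property fails}\},$$
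$$E_{\rm loc}(H)=\{\rho>0\mid\text{no stationary point has saddle point behavior}\}.$$

A subset of $R^d$ is *effectively closed* if a program lists rational open boxes whose union is its complement. A $\Sigma^0_2$ set (effective $F_\sigma$) is the union of a sequence of effectively closed sets. A $\Pi^0_3$ set (effective $F_{\sigma\delta}$) is the intersection of a sequence of $\Sigma^0_2$ sets. In both cases one program must serve for the whole sequence.

**Theorem 1.** *Let $\rho_1>2\sqrt{\alpha\beta}$ be rational, and let $E_0,E_1\subset[\rho_1,\infty)$. There exists $H\in\mathcal H(\alpha,\beta)$ with*

$$E_{\rm loc}(H)=E_0,\qquad E_{\rm glob}(H)=E_1$$

*if and only if $E_0\subset E_1$, $E_0$ is $\Pi^0_3$, and $E_1$ is $\Sigma^0_2$.*

*In that case $H$ can be computed from programs for $E_0$ and $E_1$, with $n=24$. At every $\rho>0$ it has exactly one stationary point and all its optimal arcs are bounded. At every $\rho\in E_1$ some optimal arc has no limit.*

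Thus convergence may fail precisely on a Cantor set of rates, or precisely at the rational rates above $\rho_1$.

**Corollary.** *Let $\rho_1$ be as above, and let $H$ range over $\mathcal H(\alpha,\beta)$ with $n=24$.*

(a) *Call $H$ good if $E_{\rm glob}(H)=\emptyset$, and bad if $E_{\rm loc}(H)=[\rho_1,\infty)$. No computably enumerable family contains all good Hamiltonians and no bad one. The same holds with the two words exchanged.*

(b) *At the rate $\rho_1$, the turnpike property is a $\Pi^0_2$-complete decision problem, and the existence of a stationary point with saddle point behavior is $\Sigma^0_3$-complete.*

(c) *For some $H$, both properties hold exactly when $\rho<\rho^*$, where $\rho^*$ is not a computable number.*

By (a), any system of sufficient conditions verified by finite certificates must fail, at every rate from $\rho_1$ on, for some problem that has the turnpike property at all rates.

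Undecidability also occurs in two familiar special classes.

**Theorem 2.** *Let $\rho>2\sqrt{\alpha\beta}$ be rational. Consider the problems*

$$\text{minimize }\int_0^\infty Q(k,\dot k,u)e^{-\rho t}\,dt\quad\text{subject to}\quad Ak+Bu\le0,\quad k(0)=a,$$

*with $k\in R^{23}$, $u$ of any finite dimension, $A,B$ rational matrices and $Q$ a rational positive definite quadratic form. No algorithm decides whether all optimal arcs tend to $0$, even among problems whose Hamiltonian is finite, $\alpha$-concave in $k$ and $\beta$-convex in $q$.*

**Theorem 3.** *Let $\rho>2\sqrt{\alpha\beta}$ be rational. Consider rational polynomial Hamiltonians that have the origin as a stationary point and satisfy (1.1) near it. For a suitable fixed dimension and degree, no algorithm decides whether the origin has saddle point behavior.*

The closest earlier results are the inverse theorems of Boldrin and Montrucchio [9] and, in continuous time, of Montrucchio [10] and Sorger [11]. These prescribe the optimal dynamics at one discount rate by adding a discounted total derivative to the Lagrangian. We use that device too. Theorem 1 requires more, namely one Hamiltonian with prescribed dynamics at *every* rate from $\rho_1$ on, however close $\rho_1$ is to the bound (1.4). This is supplied by Theorem 4 below.

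The coding of stacks by real numbers is as in Moore [12]. The recursion that controls arbitrary initial states is modeled on Hooper [13] and Kari and Ollinger [14], and undoes computations as in Bennett [15]. Hooper's theorem was applied to stability in discrete time in [16]. The facts about ordinary differential equations behind Theorems 2 and 3 are proved from scratch, and no priority is claimed for them in themselves. The second bears on a question of Arnold [17].

The case $\rho^2=4\alpha\beta$ is not treated, nor are sets of rates accumulating there. Nothing is asserted about generic Hamiltonians.

Section 2 establishes the necessity in Theorem 1. Section 3 reduces the sufficiency to the construction of a family of vector fields, which is carried out in Sections 4 and 5. Theorems 2 and 3 are proved in Section 6. Throughout, $t^\pm=\max\{\pm t,0\}$. The cutoffs are semialgebraic and the constants are bounds for semialgebraic functions, so they can all be found by Tarski's decision procedure.

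## 2. Optimality and Its Computation

Call a solution of (1.3) on $[0,\infty)$ *admissible* if $\int_0^\infty(|k|^2+|q|^2)e^{-\rho t}dt<\infty$. In particular, bounded solutions are admissible.

**Proposition 1.** *Let $H$ be any $C^2$ function satisfying (1.1). For each $a$ and $\rho>0$ there is exactly one admissible solution with $k(0)=a$. Its first component is the unique optimal arc, and $-q(t)\in\partial V(k(t))$. The initial price $q(0)$ is a continuous function of $(a,\rho)$. If $H$ is semialgebraic, this function is computable, uniformly in $H$.*

*Proof.* Put $m(s)=\max\{H(k,q)\mid k\in R^n,\ |q|\le s\}$, which is finite by (1.1). Then

$$L(k,v)\ge s|v|-m(s)\qquad(s\ge0).\tag{2.1}$$

The direct method therefore yields an optimal arc. It is unique because $L-\frac\alpha2|k|^2$ is convex. The function $V$ is convex, and

$$-m(0)/\rho\le V(a)\le L(a,0)/\rho.\tag{2.2}$$

On $[0,T]$ the optimal arc solves a convex Bolza problem with finite Lagrangian, finite Hamiltonian and finite terminal cost $e^{-\rho T}V$. For such problems there is a price arc satisfying (1.3) and $-q(T)\in\partial V(k(T))$ [18]. This arc equals $L_v(k,\dot k)$, so it does not depend on $T$. With $b=q(0)$, the monotonicity of $\partial V$ gives

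$$(k(t)-a)\cdot(q(t)-b)\le0\qquad(t\ge0).\tag{2.3}$$

For any solution $z=(k,q)$ starting at $z_0=(a,b)$, (1.1) implies

$$\frac d{dt}\big[e^{-\rho t}(k-a)\cdot(q-b)\big]\ge e^{-\rho t}\big[\min\{\alpha,\beta\}|z-z_0|^2-C|z-z_0|\big].$$

Hence every solution on $[0,\infty)$ satisfying (2.3) is admissible. For the difference of two solutions,

$$\frac d{dt}\big[e^{-\rho t}\Delta k\cdot\Delta q\big]\ge e^{-\rho t}\big(\alpha|\Delta k|^2+\beta|\Delta q|^2\big).$$

If both are admissible and have the same initial state, the bracket on the left is nondecreasing, integrable, and zero at $t=0$. It vanishes identically, so the solutions coincide.

Now confine $(a,\rho)$ to a compact rational box with $\rho>0$. Inequalities (2.1) and (2.2) bound $\int_0^\infty|\dot k|e^{-\rho t}dt$, and (2.2) bounds the subgradients of $V$ on bounded sets. So there are computable numbers $B_T$, $T=1,2,\dots$, such that the admissible solution has $|z|\le B_T$ on $[0,T]$.

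A solution from $(a,b')$ with $b'\ne b$ must strictly violate one of these bounds, or its own version of (2.3), at a finite time. Such a violation persists for nearby $(a,b',\rho)$, and numerical integration with error bounds detects it. By compactness, finitely many detections exclude all of the ball $|b'|\le B_1$ except a set of arbitrarily small diameter. This proves continuity and computability. ∎

The optimal arcs thus define a continuous semiflow $\phi_t(a)=k(t)$. By Proposition 1, saddle point behavior at $(\bar k,\bar q)$ is equivalent to asymptotic stability of $\bar k$ for $\phi$. The turnpike property is equivalent to global asymptotic stability.

**Proposition 2.** *For $H\in\mathcal H(\alpha,\beta)$ one has $E_{\rm loc}(H)\subset E_{\rm glob}(H)\subset[2\sqrt{\alpha\beta},\infty)$. The first set is $\Pi^0_3$ and the second is $\Sigma^0_2$, uniformly in $H$.*

*Proof.* Under (1.4), the map $(k,q)\mapsto(\rho q-H_k,H_q)$ is continuous and strongly monotone. It therefore has exactly one zero, and [1, Theorems 1 and 4] give the turnpike property there.

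For a closed rational ball $B$ and positive integers $j,T$, let $\mathsf A(B,j,T)$ be the statement that

$$\{\phi_t(a)\mid a\in B,\ T\le t\le2T\}$$

lies in the interior of $B$ and has diameter less than $1/j$. Since $\phi$ is computable, the rates at which this holds form a listable union of rational open intervals. When it holds, $\phi_T(B)\subset B$, so the displayed set contains $\phi_t(B)$ for every $t\ge T$.

A stationary state is asymptotically stable exactly when it attracts some neighborhood uniformly, and it then attracts all compact subsets of its basin uniformly. Consequently

$$\rho\notin E_{\rm loc}\iff\exists B\ \forall j\ \exists T\ \ \mathsf A(B,j,T),$$
$$\rho\notin E_{\rm glob}\iff\forall j\ \exists B\supset\{|a|\le j\}\ \exists T\ \ \mathsf A(B,j,T).$$

Negating these formulas gives the result. ∎

## 3. Prescribing the Optimal Arcs at All Rates

Let $H$ satisfy (1.1) with $\alpha=\beta=1$, and let $\lambda=(\alpha/\beta)^{1/4}$. Then $\sqrt{\alpha\beta}\,H(\lambda k,q/\lambda)$ satisfies (1.1) in general. Its solutions at the rate $\sqrt{\alpha\beta}\,\rho$ are rescaled solutions for $H$ at the rate $\rho$. We may therefore assume through Section 5 that $\alpha=\beta=1$ and that $\rho_1>2$ is rational. Put

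$$r=2/\rho,\qquad d(r)=\big((r-2/\rho_1)^+\big)^3,$$

so that $d(r)=0$ exactly when $\rho\ge\rho_1$.

**Theorem 4.** *Let $f:R\times R^m\to R^m$ be $C^2$ and semialgebraic, with $f(r,x)=-x$ for $|x|\ge2$. One can compute $\epsilon,\delta>0$ and $H\in\mathcal H(1,1)$, with states written $k=(k_0,\delta x)\in R\times R^m$, such that the following holds for every $\rho\ge2$. The set $\{|k_0|\le\frac12,\ |x|\le2\}$ is entered by every optimal arc and left by none. In this set the optimal arcs satisfy*

$$\dot x=\epsilon f(r,x)-d(r)x,\tag{3.1}$$
$$|\dot k_0+\mu(k_0-\bar k_0)|\le C|x|,\tag{3.2}$$

*where $\bar k_0=2/(\rho+4)$ and $\mu=\mu(\rho)\ge2$.*

We first construct a separate Hamiltonian for each rate. These are then joined by one additional state variable, whose value and price together reveal $\rho$ exactly.

**Proposition 3.** *There exist $\epsilon>0$, $\kappa>1$, a compact interval $J$ containing $[0,1]$ in its interior, and a semialgebraic $C^2$ function $G(r,x,p)$ with these properties.*

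(a) *On $J\times R^m\times R^m$ one has $G_{xx}\le-\kappa I$ and $G_{pp}\ge\kappa I$, and $G_r$ and its first derivatives are bounded.*

(b) *For $\rho\ge2$ and $r=2/\rho$, every optimal arc of $G(r,\cdot,\cdot)$ reaches the ball $|x|\le2$ and stays there. In the ball it satisfies (3.1), its price is $p=-rx$, and $|G_r|\le C|x|$ along it.*

*Proof.* On $[0,1]$ we have $2-r^2+2rd(r)>1$. Choose rational $\nu>\kappa>1$ and $J$ so that

$$2-\nu r^2+2rd(r)>\kappa\qquad(r\in J).\tag{3.3}$$

Let $\chi:R^m\to[0,1]$ be a $C^3$ cutoff, equal to $1$ for $|x|\le3$ and to $0$ for $|x|\ge4$. For a large integer $N$, set $\epsilon=N^{-3}$ and

$$\Theta=\tfrac12\chi(x)|x|^2,\qquad \Pi=\big((|x|^2-4)^+\big)^3,$$
$$F=\chi(x)\,[\epsilon f(r,x)-d(r)x],\qquad w=p+r\nabla\Theta.$$

Expand in $p$:

$$\tfrac\nu2|w|^2+w\cdot F-2\Theta-N^3\Pi=\tfrac\nu2|p|^2+p\cdot A(r,x)+B(r,x)-N^3\Pi.\tag{3.4}$$

The functions $A$ and $B$ vanish for $|x|\ge4$, and their $C^2$ norms over $r\in J$ are bounded independently of $N$. Define $G$ by replacing $p\cdot A$ in (3.4) with $\chi(p/N^2)\,p\cdot A$.

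Then $G_{pp}=\nu I+O(N^{-2})$. For $|x|\le3$,

$$A=(\nu r-d)x+\epsilon f,\qquad B=(\tfrac\nu2r^2-rd-1)|x|^2+\epsilon r\,x\cdot f.$$

Since $\Pi$ is convex, $G_{xx}\le-(2-\nu r^2+2rd)I+O(N^{-1})$ there. For $|x|\ge3$ we have $\Pi_{xx}\ge I$, so $G_{xx}\le-N^3I+O(N^2)$. With (3.3), this proves the curvature bounds for large $N$. The assertion about $G_r$ follows from the cutoffs.

Now fix $\rho\ge2$ and $r=2/\rho$. We show that the cutoff in $p$ is not felt by admissible solutions. The Lagrangian of $G(r,\cdot,\cdot)$ is at least $-C$ everywhere, at most $C$ at $(0,0)$, and at most $C(|v|^2+N^3)$ for $|x|\le5$, with $C$ independent of $N$ and $\rho$. Moving straight to the origin in time $N^{-3/2}$ and resting there shows that $|V|\le CN^{3/2}$ for $|x|\le5$. By convexity and Proposition 1, admissible prices are $O(N^{3/2})$ when $|x|\le4$, hence smaller than $N^2$. For $|x|\ge4$ we have $A=0$.

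Admissible solutions thus obey the equations of (3.4). Since $\rho r=2$, these read

$$\dot x=\nu w+F,\qquad \dot w=\rho w-F_x^{T}w+N^3\nabla\Pi.\tag{3.5}$$

The field $F$ points inward on $|x|=2$, and $\Pi=0$ in that ball. So $w=0$, $\dot x=F$ gives a bounded solution from every point of the ball, and by Proposition 1 it is the optimal one. On it $G_r=x\cdot F$.

Outside the ball, $u=x\cdot w$ satisfies

$$\dot u-\rho u=\nu|w|^2+w\cdot(F-F_xx)+N^3x\cdot\nabla\Pi>0.$$

Indeed, the middle term vanishes for $2<|x|\le3$, where $F$ is linear. For $|x|\ge3$ it is dominated by the other two when $N$ is large.

Suppose $u\ge0$ at some time when $|x|>2$. Then $u$ becomes positive and keeps increasing, so the arc cannot reach the ball, where $u=0$. Hence $u$ grows at least like $e^{\rho t}$, contrary to admissibility. Therefore $x\cdot\dot x=\nu u+x\cdot F<0$ whenever $|x|\ge2$. The optimal velocity depends continuously on the state, so the ball is reached in finite time. ∎

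*Proof of Theorem 4.* Consider the scalar Hamiltonian

$$H^0(k_0,q_0)=q_0^2-k_0^2-2k_0q_0+2k_0.$$

For $r\in[0,1]$, let $s\in[0,\frac13)$ solve $r=s/(1-2s-s^2)$, and put

$$\ell(r,k_0)=\frac s{1-s}-sk_0,\qquad \mu=2+2s.$$

In terms of $y=q_0-\ell(r,k_0)$, the system for $H^0$ at the rate $\rho=2/r$ is

$$\dot y=(\rho+\mu)y,\qquad \dot k_0=-\mu(k_0-\bar k_0)+2y,\tag{3.6}$$

with $0<\bar k_0\le\frac13$.

We have $\partial\ell/\partial r>0$ on a neighborhood of the rectangle $0\le r\le1$, $|k_0|\le\frac12$. Inverting in $r$ and multiplying by a cutoff gives a compactly supported semialgebraic $C^2$ function $\sigma:R^2\to J$ with

$$\sigma(k_0,\ell(r,k_0))=r\quad\text{on the rectangle}.\tag{3.7}$$

Write prices as $q=(q_0,\delta p)$, and define

$$H(k,q)=H^0(k_0,q_0)+\delta^2G(\sigma(k_0,q_0),x,p).$$

The matrix $H_{kk}$ has diagonal blocks $-2+O(\delta^2)$ and $G_{xx}$, and off-diagonal blocks $O(\delta)$, uniformly on the whole space. The matrix $H_{qq}$ is similar. Since $\kappa>1$, we have $H\in\mathcal H(1,1)$ for small rational $\delta$.

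In the system for $H$, the pair $(x,p)$ obeys the equations of $G(\sigma,\cdot,\cdot)$. The equations of $H^0$ for $(\dot k_0,\dot q_0)$ acquire the term

$$\delta^2G_r\,(\sigma_{q_0},-\sigma_{k_0}).\tag{3.8}$$

This term is $O(\delta^2)$, uniformly in $\rho$, and it is tangent to the level curves of $\sigma$. By (3.6) and (3.7), the motion is therefore tangent to the segment $y=0$, $|k_0|\le\frac12$. For small $\delta$ it points inward at both ends.

Given an initial state with $|k_0|\le\frac12$, take $y=0$, let $(x,p)$ be the admissible solution for $G(r,\cdot,\cdot)$, and solve for $k_0$. This gives a bounded solution for $H$, hence the optimal one. Proposition 3(b) and (3.8) yield (3.1) and (3.2).

For an arbitrary initial state, $\dot y=(\rho+\mu)y+O(\delta^2)$. Admissibility forces $y=O(\delta^2)$. Then $\dot k_0=-\mu(k_0-\bar k_0)+O(\delta^2)$, so for small $\delta$ the variable $k_0$ enters $[-\frac12,\frac12]$. ∎

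## 4. Effectively Closed Sets and Piecewise Affine Maps

We need a system that runs a given program from *every* initial state with an infinite future, including states that do not encode a meaningful stage of a computation.

**Proposition 4.** *Let $C\subset[0,1]^2$ be effectively closed. One can compute a finite disjoint union $X\subset[0,1]^{10}$ of closed rational boxes, an injective map $\Phi:X\to[0,1]^{10}$ that is rational affine on each box and carries it to a box, and a finite union $Y\subset X\times[0,1]^2$ of compact rational polytopes, such that*

$$y\in C\iff\text{some infinite orbit }w_{i+1}=\Phi(w_i)\text{ has }(w_i,y)\in Y\text{ for all }i\ge0.$$

*Proof.* A *machine* will have finitely many control states and finitely many *cells*, each holding a number in $[0,1]$. An instruction leads from one control state to another. It applies when the cells lie in a given closed rational box, and it carries that box onto a box in the unit cube by an injective rational affine map. Instructions leaving the same state have disjoint boxes. The machine stops when none applies.

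A cell can serve as a stack over the alphabet $\{0,\dots,g-1\}$. Pushing $i$ is the map $u\mapsto(u+2i)/(2g)$, and popping $i$ is its inverse. The ranges of the pushes are disjoint and determine the top symbol. A number in none of these ranges has no top symbol, and an attempt to read it stops the machine.

*The enumerator.* List the closed dyadic squares $S\subset[0,1]^2$, of side $h$ say, whose closed $4h$-neighborhood in the maximum norm lies in one of the boxes enumerating the complement of $C$. They cover $[0,1]^2\setminus C$.

The enumerator has five cells. Two are stacks. It first pushes a bottom marker on each, and then uses them as the tape of a Turing machine that produces the list and never stops. The other cells are $z=(z_1,z_2)$ and $\tau$. For each listed square of side $h=2^{-j}$, it applies $\tau\mapsto(\tau+1)/2$. It then applies $j$ times the maps $\tau\mapsto\tau/2$ and $z\mapsto(z+e)/2$, where $e\in\{0,1\}^2$ runs through the binary digits of $S$, last digit first. It now enters a *test state*, with

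$$z\in S,\qquad h/2\le\tau\le h.$$

The sequence of instructions does not depend on the initial contents of the cells. The *test* is the inequality

$$|y-z|_\infty\ge4\tau.\tag{4.1}$$

It holds if $y\in C$, and it fails if $y\in S$.

*The recursion.* Add two stacks $A,B$ over $\{1,\#\}$ and a stack $D$ for records. A *call* consists of four steps.

1. Push on $D$ the place from which the call was made and the enumerator's current state. Exchange $A$ and $B$, push $\#$ on $A$, and put the enumerator in its initial state.
2. While the top of $B$ is $1$: pop it; make a call; push $1$ on $A$; carry out one instruction of the enumerator and push its name on $D$.
3. While the top of $A$ is $1$: pop a name from $D$ and undo that instruction; pop the $1$; make a call; push $1$ on $B$.
4. Pop $\#$ from $A$, exchange $A$ and $B$, pop a record from $D$, and resume as it directs.

Each loop ends on reading $\#$. Any impossible operation stops the machine. The test states of this machine are those reached when an instruction in step 2 brings the enumerator to its test state.

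The *size* of a call is the number of leading $1$'s on $A$ when it is made, possibly infinite. A call of finite size $j$, with $\#$ after the $1$'s, makes only calls of the same kind, of sizes less than $j$. By induction, it returns with all cells and the enumerator's state restored. Two facts follow.

- Any call of size at least $j$ carries out the first $j$ instructions of the enumerator.
- A call of finite size whose $1$'s are not followed by $\#$ stops the machine.

We claim that an infinite run, from any configuration, contains calls of arbitrarily large or infinite size. Suppose all sizes are at most $K$. Then every call made during the run returns and changes nothing, so we may skip over these calls. In what remains, neither loop lasts forever: step 2 would produce increasing sizes, and step 3 would require infinitely many leading $1$'s on $A$. So step 4 occurs infinitely often.

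Let $n_i$ be the number of leading $1$'s on $A$ after its $i$th occurrence. On resuming, the machine pushes one more $1$, on $A$ or on $B$. Before the next occurrence, step 3 moves all leading $1$'s of $A$ to $B$, and if $n_i\ge1$ it makes a call of size at least $n_i-1$. The stacks are then exchanged. Hence $n_i\le K+1$ and $n_{i+1}\ge n_i+1$ for all $i$, which is impossible. This proves the claim.

Every infinite run therefore tests every listed square. If (4.1) holds at all its test states, then $y\in C$. Conversely, begin a call with $A$ holding the fixed point of "push $1$." The run is infinite, and all its tests come from correctly started runs of the enumerator. They hold for every $y\in C$.

Finally, add a ninth cell, on which each instruction pushes its own name. This makes the ranges of distinct instructions disjoint. Represent the control state by a tenth coordinate with finitely many rational values. Let $\Phi$ be the resulting one-step map and $X$ its domain. Let $Y$ be the set of $(w,y)\in X\times[0,1]^2$ for which (4.1) holds if $w$ is in a test state. ∎

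## 5. Passage to Continuous Time

**Proposition 5.** *Let $C\subset[0,1]^2$ be effectively closed. One can compute a semialgebraic $C^2$ tangent field $S$ on the unit sphere $\mathbb S\subset R^{23}$ and a compact semialgebraic set $Z\subset\mathbb S\times[0,1]^2$ such that the section $Z_y$ contains a forward orbit of $S$ if and only if $y\in C$. No such orbit has a limit.*

*Proof.* The map $g=\Phi-\Phi^{-1}$ is defined on $X\cap\Phi(X)$, which is a finite disjoint union of boxes, and is affine on each. Extend it by cutoffs to a $C^2$ map on $R^{10}$. Along an infinite orbit of $\Phi$,

$$w_{i+1}=w_{i-1}+g(w_i).\tag{5.1}$$

Let $\omega\ge0$ be a piecewise polynomial $C^2$ function supported in $[-\frac12,\frac12]$, with integral $1$. For $\theta=(c,\xi,\eta)\in R^2\times R^{10}\times R^{10}$, consider

$$\dot c_1=-c_2,\quad \dot c_2=c_1,\quad \dot\xi=c_2^+\omega(c_1)g(\eta),\quad \dot\eta=c_2^-\omega(c_1)g(\xi).\tag{5.2}$$

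This field is $C^2$ near $|c|=1$. While $c$ traverses the upper unit semicircle, $\eta$ is constant and $g(\eta)$ is added to $\xi$. On the lower semicircle the roles are reversed.

Let $Z$ consist of the pairs $(\theta,y)$ with $|c|=1$, $\xi,\eta\in[0,1]^{10}$, $y\in[0,1]^2$, and

$$\begin{aligned}c_1>\tfrac12&\implies(\xi,y)\in Y,\ \ \eta=\Phi(\xi),\\ c_1<-\tfrac12&\implies(\eta,y)\in Y,\ \ \xi=\Phi(\eta).\end{aligned}\tag{5.3}$$

This set is compact. On a forward orbit in $Z_y$, the successive resting values of $\xi$ and $\eta$ form an orbit of $\Phi$ as in Proposition 4. Conversely, such an orbit of $\Phi$ gives a forward orbit in $Z_y$ starting at $((1,0),w_0,w_1)$, by (5.1) and the convexity of the cube. Since $c$ keeps rotating, there is no limit.

Multiply (5.2) by a compactly supported cutoff that equals $1$ near $\{|c|=1\}\times[0,1]^{20}$ and vanishes for $|c|\le\frac34$. Then transfer the field and $Z$ to $\mathbb S$ by stereographic projection. ∎

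*Proof of Theorem 1.* Necessity is contained in Proposition 2. For sufficiency, we first find a uniform sequence of effectively closed sets $K_j$ with

$$E_1=\bigcup_jK_j,\qquad E_0=\{\rho\mid\rho\in K_j\text{ for infinitely many }j\}.\tag{5.4}$$

Write $E_0=\bigcap_iD_i$, where $E_1=D_1\supset D_2\supset\cdots$ and $D_i=\bigcup_jF_{ij}$ with $F_{ij}$ effectively closed. A weighted sum of tent functions gives a computable $h_{ij}:R\to[0,1]$ vanishing exactly on $\bigcup_{j'<j}F_{ij'}$. For fixed $i$, the effectively closed sets

$$F_{ij}\cap\{2^{-l-1}\le h_{ij}\le2^{-l}\}\qquad(j\ge1,\ l\ge0)$$

cover each point of $D_i$ once or twice, and no other point. Arranging them all in one sequence gives (5.4).

Apply Proposition 5 to the effectively closed set

$$C=([0,1]\times\{0\})\cup(\{0\}\times[0,1])\cup\{(2/\rho,\,1/j)\mid\rho\in K_j,\ j\ge1\}.$$

A closed semialgebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$ with polynomial $g_i$ [19, Theorem 2.7.2]. The product of the corresponding sums $\sum_i(g_i^-)^3$ is a semialgebraic $C^2$ function $\pi\ge0$ vanishing exactly on $Z$.

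Let $\psi:R^{23}\to[0,1]$ be a $C^2$ cutoff, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. With $\theta=x/|x|$, define $f(r,0)=0$ and

$$f(r,x)=\psi(x)|x|^4\big[S(\theta)-\pi(\theta,r,|x|)\,x\big]-(1-\psi(x))\,x.\tag{5.5}$$

The factor $|x|^4$ makes $f$ of class $C^2$ at $x=0$. Let $H$ be the Hamiltonian of Theorem 4, so that $n=24$.

For $\rho<2$, all the assertions follow from Proposition 2 and its proof. Let $\rho\ge2$. Since $S$ is tangent to the sphere,

$$x\cdot f=-\psi|x|^6\pi-(1-\psi)|x|^2\le0.$$

For $x\ne0$, equality holds exactly when $(\theta,r,|x|)\in Z$. So $|x|$ is nonincreasing along (3.1), and it tends to $0$ if $\rho<\rho_1$, because then $d(r)>0$.

Suppose $\rho\ge\rho_1$ and $|x(t)|\to\lambda>0$. The limit set is invariant and lies on the sphere of radius $\lambda$, so $x\cdot f=0$ on it. Up to scaling, it consists of orbits of $S$ in $Z_{(r,\lambda)}$. Thus $(r,\lambda)\in C$, which means that $\lambda=1/j$ and $\rho\in K_j$. Conversely, if $\rho\in K_j$, then (3.1) has a solution on the sphere of radius $1/j$, and this solution has no limit.

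By (5.4), the origin is globally asymptotically stable for (3.1) exactly when $\rho\notin E_1$, and locally so exactly when $\rho\notin E_0$. It is always the only stationary state, since no orbit in a section of $Z$ is constant. By (3.2), the same statements hold for the state $(\bar k_0,0)$ of the optimal semiflow. Boundedness of the optimal arcs is part of Theorem 4. ∎

*Proof of the Corollary.* Given a program, let $E_0=E_1$ be $[\rho_1,\infty)$ if it halts and empty otherwise. This set is $\Sigma^0_2$ uniformly in the program, and so is the set with the two cases exchanged. A family as in (a) would thus enumerate the programs that do not halt, which is impossible.

For (b), the upper bounds come from Proposition 2. For hardness, let $E_1$ be $[\rho_1,\infty)$ or empty according as a given $\Sigma^0_2$ statement is true or false, with $E_0=\emptyset$. Then do the same for $E_0$ and a $\Pi^0_3$ statement, with $E_1=[\rho_1,\infty)$.

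For (c), take $E_0=E_1=[\rho^*,\infty)$, where $\rho^*=\rho_1+\sum2^{-e}$, summed over the halting programs $e$. This set is effectively closed. ∎

## 6. Two Special Classes of Problems

In this section $\alpha$ and $\beta$ are again general, $\rho$ is fixed, and $\mu=\rho/(2\beta)$. The hypothesis on $\rho$ says that

$$\rho\mu-\beta\mu^2=\rho^2/(4\beta)>\alpha.\tag{6.1}$$

*Proof of Theorem 2.* Given a program, let $C$ be empty if it halts and $[0,1]^2$ otherwise. Apply Proposition 4, and fix $y=0$.

We first make (5.2) piecewise linear. Write $[t]_h=\max\{-h,\min\{t,h\}\}$, acting coordinatewise on vectors. Extend $g$ to a continuous piecewise affine map, and put

$$T(t,c_1,c_2)=[t]_{(3c_2/2-|c_1|)^+}-[t]_{(c_2-|c_1|)^+},$$
$$\dot c_1=-c_2,\quad \dot c_2=c_1-[c_1]_2,\quad \dot\xi=T(g(\eta),c_1,c_2),\quad \dot\eta=T(g(\xi),c_1,-c_2).$$

In the definition of $Z$, replace the thresholds $\pm\frac12$ by $\pm\frac32$, and replace $|c|=1$ by

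$$|c_1|\le3,\qquad |c_2|\le1\le|c_2|+(|c_1|-2)^+.\tag{6.2}$$

The quantity $c_2^2+((|c_1|-2)^+)^2$ is conserved, and $c$ remains in (6.2) forever exactly when it equals $1$. In that case $c$ runs around a closed curve that crosses the strip $|c_1|\le2$ at unit speed along the lines $c_2=\pm1$.

For a scalar $t$ with $|t|\le h$,

$$\int_R[t]_{(h-|s|)^+}\,ds=2ht-t|t|.$$

Also $|g|_\infty\le1$ on $X\cap\Phi(X)$. So the upper crossing adds exactly $g(\eta)$ to $\xi$, monotonically in each coordinate, and the lower crossing adds $g(\xi)$ to $\eta$. As in Proposition 5, the section $Z_0$ contains a forward orbit if and only if the program does not halt. It is now a finite union of rational polytopes.

Truncate the field to a compactly supported continuous piecewise affine field $S$, without changing it near $Z_0$. Rescale so that $Z_0$ and the support of $S$ lie in $|\theta|_\infty<1$. For $k=(\lambda,k')\in R\times R^{22}$, let $\hat S(k)=(0,\lambda S(k'/\lambda))$ if $\lambda>0$, and $\hat S(k)=0$ otherwise. Let $\pi(k)$ be the distance, in the maximum norm, from $k$ to the closed cone over $\{1\}\times Z_0$. Then

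$$F(k)=\hat S(k)-[k]_{\pi(k)}$$

is continuous, piecewise linear and positively homogeneous. The field $\hat S$ does not move any coordinate of maximal modulus, and $\pi(k)\le|k|_\infty$. Hence $(d/dt)|k|_\infty=-\pi(k)$ along $\dot k=F(k)$. The limit set argument of Section 5 shows that all solutions tend to $0$ if and only if the program halts.

It remains to make these solutions optimal. Each component of $F$ is a maximum of minima of linear forms [20]. So there are rational linear maps $\Lambda$ and $l_j$ with $F(k)=\Lambda(k,u)$, where

$$u_j=l_j(k,u_1,\dots,u_{j-1})^+\qquad\text{for all }j.\tag{6.3}$$

Take as constraints $u_j\ge0$ and $u_j\ge l_j$. Under them, the quadratic form

$$\Gamma(k,u)=\sum_js^{2j}u_j(u_j-l_j)\qquad(s>0)$$

is nonnegative, and it vanishes exactly when (6.3) holds. For small rational $s$, the form $\Gamma(0,\cdot)$ is positive definite, as one sees in the variables $s^ju_j$. Define

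$$Q(k,v,u)=\frac1{2\beta}|v-\epsilon\Lambda|^2+\delta\Gamma+\frac{\rho\mu}2|k|^2-\mu k\cdot v.\tag{6.4}$$

Completing the square gives

$$Q=\frac1{2\beta}|v-\epsilon\Lambda-\beta\mu k|^2+\frac\alpha2|k|^2+Q_0(k,u),$$
$$Q_0=\frac12\Big(\frac{\rho^2}{4\beta}-\alpha\Big)|k|^2+\delta\Gamma-\epsilon\mu\,k\cdot\Lambda.$$

By (6.1), $Q_0$ is positive definite if first $\delta$ and then $\epsilon$ are chosen small. Then $Q$ is positive definite too. The Hamiltonian is

$$\frac\beta2|q|^2+\beta\mu\,k\cdot q-\frac\alpha2|k|^2+\max_u\{\epsilon q\cdot\Lambda-Q_0\},$$

the maximum being over feasible $u$. The last term is finite and concave–convex, so the curvature is as required.

An arc of finite cost has $\liminf e^{-\rho t}|k|^2=0$. The discounted integral of the last two terms of (6.4) is therefore $\frac\mu2|a|^2$. The first two terms are nonnegative, and they vanish almost everywhere exactly along the bounded solution of $\dot k=\epsilon F(k)$, with $u$ as in (6.3). That solution is the unique optimal arc. Thus all optimal arcs tend to $0$ if and only if the program halts. ∎

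A nonzero polynomial cannot vanish on an open set as the penalty $\pi$ may, so Theorem 3 calls for a different mechanism. We detect integers by resonance.

*Proof of Theorem 3.* There are $m$ and $D$ such that no algorithm decides whether an integer polynomial $P$ in $m$ variables, of degree at most $D$, has a zero in $\mathbb Z^m$ [21]. Given $P$, take variables $\theta=(\nu,\tau,\zeta)\in R^m\times\mathbb C\times\mathbb C^m$, and set

$$W=(1+|\theta|^2)^{D+5},\qquad \Omega=W|1-\tau|^2.$$

Let $S$ be the polynomial field

$$\dot\nu=0,\qquad\dot\tau=i\Omega\tau,\qquad\dot\zeta_j=i\Omega\nu_j\zeta_j.$$

It conserves $\nu$, $|\tau|$ and each $|\zeta_j|$. Define

$$h=\frac{1-|\tau|^2}{|1-\tau|^2}\sum_j2\operatorname{Re}\zeta_j-|\zeta|^2-\big(m-\tfrac12\big)-2P(\nu)^2,$$

and let $\gamma$ be the polynomial $(1-|\tau|^2)^2|1-\tau|^2h$. If $|\tau|=1$, then $\gamma=0$. Otherwise, in the time $s$ given by $ds=\Omega\,dt$,

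$$\int\gamma\,dt=\frac{(1-|\tau|^2)^2}W\int h\,ds.\tag{6.5}$$

With $r=\min\{|\tau|,|\tau|^{-1}\}<1$, the quotient in $h$ is a Poisson kernel,

$$\pm\sum_{l\in\mathbb Z}r^{|l|}e^{il(s+s_0)},$$

the sign being positive when $|\tau|<1$.

Suppose $P$ has no integer zero. In the product of this series with $2\zeta_j$, all terms but one have frequency $|l+\nu_j|\ge\frac12$. Their integrals total at most $C|\zeta_j|/(1-r)$. The remaining term has frequency of modulus $\operatorname{dist}(\nu_j,\mathbb Z)$, and its real part minus $|\zeta_j|^2$ is at most $2|\zeta_j|-|\zeta_j|^2\le1$. There are two cases.

- If $|P(\nu)|\ge\frac12$, what remains of $h$ is at most $m-(m-\frac12)-\frac12=0$.
- If $|P(\nu)|<\frac12$, compare with the nearest integer point, where $|P|\ge1$. Some $j$ has $\operatorname{dist}(\nu_j,\mathbb Z)\ge C^{-1}(1+|\nu|)^{-D}$. The remaining term for this $j$ has integral at most $C|\zeta_j|(1+|\nu|)^D$. What is then left of $h$ is at most $(m-1)-(m-\frac12)<0$.

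In both cases $\int_0^sh\le C(1+|\theta|)^{D+1}/(1-r)$ for all $s\ge0$. Since $(1-|\tau|^2)^2/(1-r)\le C(1+|\theta|)^4$, formula (6.5) gives

$$\int_0^t\gamma\le C\qquad\text{for all }t\ge0\text{ and all orbits of }S.\tag{6.6}$$

Suppose instead that $P(\nu)=0$ with $\nu\in\mathbb Z^m$. The orbit starting at this $\nu$, with $\tau=r<1$ and all $\zeta_j=1$, is periodic. The mean of $h$ over a period in $s$ is $2\sum_jr^{|\nu_j|}-2m+\frac12$, which is positive for $r$ near $1$. So $\gamma$ has positive mean on that orbit.

Choose $2N$ larger than the degrees of $S$ and $\gamma$, depending only on $D$. For $k=(\lambda,k')$ and $\theta=k'/\lambda$, the field

$$F(k)=\lambda^{2N}\big[(0,\lambda S(\theta))+\gamma(\theta)k\big]-|k|^{2N+2}k$$

is polynomial. On the invariant hyperplane $\lambda=0$ it equals $-|k|^{2N+2}k$. Off that hyperplane,

$$\dot\theta=\lambda^{2N}S(\theta),\qquad \frac d{dt}\log|k|=\lambda^{2N}\gamma(\theta)-|k|^{2N+2}.$$

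If $P$ has no integer zero, (6.6) gives

$$|k(t)|\le e^C|k(0)|\exp\Big(-\int_0^t|k|^{2N+2}\Big).$$

The origin is then stable and $\liminf|k(t)|=0$, so it is asymptotically stable. If $P$ has an integer zero, follow the periodic orbit found above. In the time of $S$, the derivative of $\log|k|$ is $\gamma-O(|k|^2)$. Solutions starting arbitrarily near $0$ therefore leave a fixed neighborhood.

Finally, put $w=q+\mu k$ and

$$H(k,q)=\frac\beta2|w|^2+w\cdot F(k)-\frac{\rho\mu}2|k|^2.$$

Here $H_{qq}=\beta I$. Since $F=O(|k|^3)$, we also have $H_{kk}(0,0)=-(\rho^2/4\beta)I$. By (6.1), condition (1.1) holds near the origin. The system (1.3) becomes

$$\dot k=\beta w+F(k),\qquad \dot w=\rho w-F'(k)^Tw.$$

A solution that stays in a small neighborhood of the origin must have $w=0$, and every solution of $\dot k=F(k)$ gives a solution with $w=0$. Saddle point behavior is thus equivalent to asymptotic stability for $F$, and hence to the absence of integer zeros of $P$. ∎
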